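# Optimal Barrier-Free Intermediates: The Minimal Variance of Free Energy Estimates between Separable Convex End States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermediate states that minimize the variance of a free energy estimate for independent samples can contain barriers that make them hard to sample. We determine the minimal variance when barriers are excluded by requiring every sampled Hamiltonian to be convex. Consider separable convex end states with $d$ coordinates of finitely many types, and $m$ sampling states with $m\gg\sqrt d$ and $\ln m\ll\sqrt d$. The minimal asymptotic variance per independent sample is $\sum_i\langle(\ln T_i')^2\rangle+o(d)$, where $T_i$ is the increasing map between the two distributions of coordinate $i$. The minimum runs over all convex sampling states, separable or not, all virtual target states, and all sample allocations. The proof extends the varentropy inequality and also gives lower bounds for interacting convex end states. For a harmonic example we find the order of the minimal variance for every $m\ge\sqrt d$, and show that the formula fails when $\ln m\gg\sqrt d$.

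## I. Introduction

Most atomistic free energy calculations connect two end states $A$ and $B$ through intermediates. The samples are combined by the Zwanzig formula [1], the Bennett acceptance ratio (BAR) [2], or its multistate version MBAR [3]. The error depends strongly on which intermediates are sampled. For closely spaced states, it is governed by the thermodynamic length of the path [4,5].

Reinhardt and Grubmüller optimized over all intermediate Hamiltonians. They first treated separate sample sets [6], and then the correlated free energy perturbation (cFEP) setup, in which one set serves both neighbors [7]. With a single sampling state, their correlated variational intermediate (cVI) has a density proportional to $|p_B-p_A|$, as in optimal ratio importance sampling [8]. For $n$ independent points its asymptotic variance is at most $4/n$, whatever the size of the system. However, this density vanishes wherever $p_A=p_B$. Reference [7] observes that cVI raises barriers, and leaves open whether they can be circumvented in complex systems.

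We therefore ask what accuracy remains possible without barriers. We call a state *convex* if its Hamiltonian is convex. Such a state has no energy barrier and, by Prékopa's theorem [9], no free energy barrier along any linear collective coordinate. The class contains all linear interpolations of convex end states.

Particular convex sequences underlie volume algorithms [10]. Lower bounds are known for the worst-case number of force evaluations in convex systems [11], for annealing within a linear family [12], and for estimation from given sampling states [13]. Biasing potentials for Langevin dynamics have also been optimized [14]. To our knowledge, the optimal variance over all convex sampling states has not been determined.

Here, we determine it for separable convex end states with $d$ coordinates of finitely many types. If the number $m$ of sampling states satisfies $m\gg\sqrt d$ and $\ln m\ll\sqrt d$, then the minimal asymptotic variance for $n$ independent points is

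$$
\frac{\Lambda^2+o(d)}{n},\qquad \Lambda^2=\sum_{i=1}^d\big\langle(\ln T_i')^2\big\rangle_A , \tag{1}
$$

where $T_i$ is the increasing map that carries the distribution of $x_i$ in $A$ to that in $B$ (Theorem 5). Thus, unless the end states essentially differ by a translation, the size-independent accuracy of cVI is lost. We also construct intermediates that attain Eq. (1).

## II. Theory

We set $k_BT=1$. A state is a probability density $q\propto e^{-H}$ on $\mathbb R^d$, with $H=+\infty$ allowed, so convex states are the log-concave densities. Prékopa's theorem states that their marginals are log-concave. The letters $c$ and $C$ denote positive constants that may change between lines.

### A. The variance of a scheme

In cFEP, one samples $q_1,\dots,q_m$ and uses target densities $\nu_0=p_A,\nu_1,\dots,\nu_m=p_B$. The inner targets are virtual states and need not be convex. The $n_j$ independent points from $q_j$ enter the Zwanzig formula toward both $\nu_{j-1}$ and $\nu_j$.

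After linearizing the logarithms, the error is minus the sum of the sample means of $f_j/q_j$, where $f_j=\nu_j-\nu_{j-1}$. Its variance, $\sum_j n_j^{-1}\int f_j^2/q_j$, is the leading-order mean squared error (MSE) minimized in Ref. [7]. The best allocation of $n=\sum_jn_j$ points gives $\sigma^2/n$, where

$$
\sigma=\sum_{j=1}^m\Big(\int \frac{f_j^2}{q_j}\Big)^{1/2},\qquad \int f_j=0,\qquad \sum_{j=1}^m f_j=p_B-p_A . \tag{2}
$$

We call any collection $(q_j,f_j)$ satisfying the last two conditions a *scheme*. These conditions say that the estimator remains consistent to first order when a common perturbation is added to all Hamiltonians [15]. They therefore also cover the linearizations of BAR and MBAR. Let $\sigma_m$ be the infimum of $\sigma$ over schemes with at most $m$ convex sampling states. Our lower bounds hold for all schemes, and our upper bounds use cFEP.

For any function $\phi$ with finite variances under the $q_j$ and finite means under $p_A$ and $p_B$, the Cauchy–Schwarz inequality gives

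$$
|\langle\phi\rangle_B-\langle\phi\rangle_A|=\Big|\sum_j\int\phi f_j\Big|\le\sigma\max_j\big(\operatorname{Var}_{q_j}\phi\big)^{1/2}. \tag{3}
$$

To bound $\sigma$ from below, we thus need an observable that separates the end states but fluctuates little in every sampling state.

### B. Weighted entropies

Let $\rho$ be a density on $\mathbb R$ with distribution function $R$, and put $I=\rho\circ R^{-1}$. Log-concavity of $\rho$ corresponds to concavity of $I$ on $(0,1)$ [16]. In that case, with $M=\sup\rho$,

$$
M\min(a,1-a)\le I(a)\le M. \tag{4}
$$

Fix $0<\eta\le1/5$ and $\Gamma>0$. A *weight* is a smooth function $g$ on $[0,1]$, with $C^2$ norm at most $\Gamma$, that is constant on $[0,\eta]$ and on $[1-\eta,1]$. Write $\bar g=\int_0^1g$ and $k(x,y)=\mathbf 1_{y<x}-1+R(y)$. Where $\rho(x)>0$, define

$$
\psi_\rho(x)=\bar g-g(R(x))\,[1+\ln\rho(x)]+\int k(x,y)\,g'(R(y))\,\rho(y)\ln\rho(y)\,dy . \tag{5}
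$$

Since $\int k(x,y)\rho(x)\,dx=0$, integration and, for smooth $\rho$, differentiation give

$$
\int\psi_\rho\,\rho=-\int_0^1g\ln I,\qquad \rho\,\psi_\rho'=-\big(g(R)\rho\big)' . \tag{6}
$$

If $\rho$ depends on a parameter, with derivatives denoted by dots, then

$$
\dot\psi_\rho=-g(R)\frac{\dot\rho}{\rho}-g'(R)\dot R\,(1+\ln\rho)+\int \dot R\,g'(R)\rho\ln\rho+\int k(\cdot,y)\,\big[g'(R)\rho\ln\rho\big]^{\boldsymbol\cdot}(y)\,dy . \tag{7}
$$

The last term has zero mean, and the logarithmic terms cancel on averaging. Hence

$$
\int\rho\,\dot\psi_\rho=-\int\big(g(R)\dot R\big)'=0. \tag{8}
$$

In statistical terms, $\psi_\rho$ is a weighted entropy plus its influence function, and Eq. (8) is the usual orthogonality of a one-step estimator.

For a convex state $q$ on $\mathbb R^d$, the conditional densities $q(x_i\mid x_{<i})$ are log-concave in $x_i$. Choose weights $g=(g_1,\dots,g_d)$, and let $\psi^{(i)}(x_{\le i})$ be Eq. (5) for the $i$th conditional density and the weight $g_i$. Set

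$$
\psi_q=\sum_i\psi^{(i)},\qquad S_g(q)=\langle\psi_q\rangle_q,\qquad \|g\|^2=\sum_i\int_0^1g_i^2 .
$$

If all $g_i=1$, then $\psi_q=-\ln q$ and $S_g$ is the entropy $S$.

The first property we need is that $\psi_q$ and $\psi_{q'}$ nearly agree wherever the two states overlap.

**Lemma 1.** *There is $b=b(\eta,\Gamma)>0$ such that, in every dimension and for all convex states $q,q'$,*

$$
\int\sqrt{qq'}\;e^{b(\psi_q-\psi_{q'})}\le1. \tag{9}
$$

The proof is in Appendix A. The second property extends the varentropy inequality $\operatorname{Var}_q\ln q\le d$ [17], which is the case $g_i=1$.

**Lemma 2.** *Every convex state satisfies $\operatorname{Var}_q\psi_q\le\|g\|^2$.*

*Proof.* First let $q=e^{-H}$ be supported on a box $[-N,N]^d$, with $H$ smooth and convex on the closed box. Put $u=\psi_q-S_g(q)$. We solve $-\operatorname{div}(qv)=uq$ by an infinitesimal Knothe–Rosenblatt map [18].

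Let $\bar q_i$ and $\bar u_i$ be the integrals of $q$ and $uq$ over $x_{>i}$. Define $v_i(x_{\le i})$ recursively by

$$
\bar q_iv_i=-\int_{-N}^{x_i}\Big[\bar u_i+\sum_{l<i}\partial_l(\bar q_iv_l)\Big]dx_i' .
$$

At $x_i=N$ the integral is $\bar u_{i-1}+\sum_{l<i}\partial_l(\bar q_{i-1}v_l)$. This vanishes by the preceding step, or by $\int uq=0$ if $i=1$. Thus $v_i=0$ on both faces $x_i=\pm N$. The last step gives $u=\sum_i\partial_i^*v_i$, where $\partial_i^*=-\partial_i+\partial_iH$.

Two integrations by parts give Bochner's identity,

$$
\langle u^2\rangle=\sum_{i,l}\big\langle\partial_lv_i\,\partial_iv_l+v_iv_l\,\partial_i\partial_lH\big\rangle\ \ge\ \sum_i\langle(\partial_iv_i)^2\rangle . \tag{10}
$$

There are no boundary terms, because $v_l$ and $v_i\partial_iv_l$ vanish on the faces $x_l=\pm N$. The inequality holds because $H$ is convex and $\nabla v$ is triangular.

On the other hand, $\langle u^2\rangle=\sum_{i,l}\langle v_l\,\partial_l\psi^{(i)}\rangle$. The terms with $l>i$ vanish identically. For $l<i$, condition on $x_{<i}$ and apply Eq. (8) with parameter $x_l$, so these terms vanish too. For $l=i$, Eq. (6) gives $\langle g_i(a_i)\partial_iv_i\rangle$, where $a_i$ is the conditional distribution function evaluated at $x_i$. Since $a_i$ is uniform on $(0,1)$,

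$$
\langle u^2\rangle=\sum_i\langle g_i(a_i)\,\partial_iv_i\rangle\le\|g\|\,\langle u^2\rangle^{1/2}
$$

by Eq. (10).

For general $q$, convolve with a Gaussian of variance $1/N$, restrict to $[-N,N]^d$, and normalize. These convex states converge to $q$ in $L^1$. Along a subsequence, for $q$-almost every $x$, each conditional density converges both in $L^1$ and at $x_i$. By Eq. (A2), the functions $\psi$ then converge at $x$. Fatou's lemma, applied to $\frac12\iint(\psi(x)-\psi(y))^2q(x)q(y)$, completes the proof. ∎

### C. Lower bounds for arbitrary sets of intermediates

**Theorem 3.** *Consider a scheme with $m$ sampling states, and put $\ell=\ln[2e(m+2)]$.*

*(a) Suppose that the end states have finite entropies and that every sampling state has heat capacity $\operatorname{Var}_{q_j}H_j\le C_V$. Then, without any convexity assumption,*

$$
\sigma\ge\frac{|S(p_B)-S(p_A)|-4\ell}{\sqrt{C_V}+2\ell}. \tag{11}
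$$

*(b) If the end states and the sampling states are convex, then for all weights $g$,*

$$
\sigma\ge\frac{|S_g(p_B)-S_g(p_A)|-2\ell/b}{\|g\|+\ell/b}. \tag{12}
$$

*Proof.* We begin with (b). List the $m+2$ densities $q_1,\dots,q_m,p_A,p_B$. At each $x$, select the first one that is largest there, say $q'$, and put $\phi(x)=\psi_{q'}(x)$.

Let $q$ be any density in the list. Where $q'$ is selected, $q\le\sqrt{qq'}$. Summing Eq. (9) over $q'$ and over both signs gives

$$
\big\langle e^{b|\phi-\psi_q|}\big\rangle_q\le2(m+2).
$$

The function $\ln^2$ is concave on $[e,\infty)$. Jensen's inequality for $e^{1+b|\phi-\psi_q|}$ therefore yields

$$
\|\phi-\psi_q\|_{L^2(q)}\le\ell/b . \tag{13}
$$

Thus the mean of $\phi$ in each end state is within $\ell/b$ of $S_g$. By Lemma 2, its standard deviation in every listed state is at most $\|g\|+\ell/b$. Equation (3) gives (b).

For (a), use $\psi_q=-\ln q$. Equation (9) then holds with $b=1/2$ for arbitrary densities, and $\operatorname{Var}_{q_j}\psi_{q_j}\le C_V$. ∎

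### D. The optimal convex intermediates

We measure the length of a path by the angle $2\arccos\int\sqrt{qq'}$. For a smooth path this is the thermodynamic length $\int\sqrt{\mathcal J}\,d\lambda$, where $\mathcal J=\langle(\partial_\lambda\ln q_\lambda)^2\rangle$ is the Fisher information. Taking marginals does not increase the angle, and hence does not increase lengths.

A path of length $L$ gives a cFEP scheme in a standard way [5,19]. Choose $q_1=p_A,\dots,q_m=p_B$ equally spaced, and take $\nu_j\propto\sqrt{q_jq_{j+1}}$ for $1\le j<m$. For either neighbor $q$ of $\nu_j$,

$$
\int\frac{(\nu_j-q)^2}{q}\le\Big(\int\sqrt{q_jq_{j+1}}\Big)^{-2}-1 .
$$

If $L<\pi(m-1)$, the triangle inequality therefore gives

$$
\sigma\le2(m-1)\tan\frac{L}{2(m-1)} . \tag{14}
$$

Now let the end states be separable,

$$
p_A(x)=\prod_{i=1}^d\rho_{A,i}(x_i),\qquad p_B(x)=\prod_{i=1}^d\rho_{B,i}(x_i), \tag{15}
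$$

where the pairs $(\rho_{A,i},\rho_{B,i})$ come from a fixed finite list of pairs of log-concave densities. No smoothness is assumed. The increasing map is $T_i=R_{B,i}^{-1}\circ R_{A,i}$, so the constant in Eq. (1) is

$$
\Lambda^2=\sum_i\int_0^1u_i(a)^2\,da,\qquad u_i=\ln\frac{I_{A,i}}{I_{B,i}} . \tag{16}
$$

Each integral is finite by Eq. (4).

**Proposition 4.** *The end states (15) are connected by a path of convex states of length at most $\Lambda+o(\sqrt d)$.*

*Proof.* By Appendix B, it suffices to treat *regular* pairs. These have smooth convex potentials $-\ln\rho$ with slope exactly $\pm\beta$ for large $\pm x$, with the same $\beta$ in $A$ and $B$. We first let all coordinates have the same regular pair and drop the index $i$. Fix $\varepsilon>0$.

*Step 1: a path for one coordinate.* The function $I_\lambda=I_A^{1-\lambda}I_B^\lambda$ is concave. It equals $\beta a$ near $0$ and $\beta(1-a)$ near $1$. Define $\rho_\lambda=e^{-h_\lambda}$ by its quantile function

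$$
X_\lambda(a)=x_\lambda+\int_{1/2}^a\frac{da'}{I_\lambda(a')},
$$

where $x_\lambda$ interpolates the medians linearly. Then $h_\lambda(x)$ is jointly smooth, convex in $x$, and equal to $\beta|x|+c_\pm(\lambda)$ for large $\pm x$.

The velocity $v=(\partial_\lambda X_\lambda)\circ R_\lambda$ is bounded and satisfies $v'=u\circ R_\lambda$. The continuity equation gives $\xi:=\partial_\lambda\ln\rho_\lambda=h'v-v'$. Integration by parts yields, for smooth $\zeta$ with bounded derivative,

$$
\langle\xi^2\rangle=\int_0^1u^2+\langle h''v^2\rangle,\qquad \langle\xi\zeta\rangle=\langle v\zeta'\rangle . \tag{17}
$$

The product path thus carries the excess term $\langle h''v^2\rangle$, which we now remove.

*Step 2: a shared fluctuating variable.* Choose a smooth function $\chi_\lambda(y)$ on $[0,1]\times[-\beta,\beta]$ such that $\zeta=\chi_\lambda(h_\lambda')$ and $w=\chi_\lambda'(h_\lambda')$ satisfy

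$$
\langle\zeta\rangle_\lambda=0,\qquad \int_0^1\langle h''(v-w)^2\rangle_\lambda\,d\lambda\le\varepsilon . \tag{18}
$$

To do so, substitute $y=h_\lambda'(x)$ and approximate the bounded function $v\circ(h'_\lambda)^{-1}$ in $L^2(d\lambda\,dy)$ by a polynomial $\chi'$. Here the inverse is the generalized one. The integration constant fixes the mean of $\zeta$.

Next, shift each tangent line of $h_\lambda$ by an amount that depends on its slope:

$$
G_\lambda(x,t)=\sup_z\big\{h_\lambda(z)+h_\lambda'(z)(x-z)-t\chi_\lambda(h_\lambda'(z))\big\}. \tag{19}
$$

As a supremum of affine functions, $G_\lambda$ is jointly convex in $(x,t)$. The $z$ derivative of the bracket is $h''(z)[x-z-tw(z)]$. For $|t|\le t_0$ with $t_0$ small, the supremum is therefore attained at the unique solution of $x=z+tw(z)$. In this range $G$ is smooth in $(\lambda,x,t)$ and has slopes $\pm\beta$ in the tails. At $t=0$,

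$$
G=h,\qquad\partial_tG=-\zeta,\qquad\partial_t^2G=h''w^2 .
$$

Let $F_\lambda(t)=-\ln\int e^{-G_\lambda(x,t)}dx$ and $\rho_{\lambda,t}=e^{F_\lambda(t)-G_\lambda(\cdot,t)}$. By Prékopa's theorem, $F_\lambda$ is convex. Differentiating as in Ref. [20] gives

$$
F_\lambda(0)=F_\lambda'(0)=0,\qquad F_\lambda''(0)=\langle h''w^2\rangle-\langle\zeta^2\rangle . \tag{20}
$$

Decrease $t_0$ until each $F_\lambda''$ varies by at most $\varepsilon$ on $[-t_0,t_0]$. With the log-concave cutoff $\omega(t)=(1-t^2/t_0^2)_+^4$, our intermediates are

$$
\boxed{\,H_\lambda(x)=-\ln\int\omega(t)\exp\Big[-\sum_{i=1}^dG_\lambda(x_i,t)-\frac{\varepsilon d}{2}t^2\Big]dt .\,} \tag{21}
$$

They are convex by Prékopa's theorem. Their densities are

$$
q_\lambda=\int\pi_\lambda(t)\,\rho_{\lambda,t}^{\otimes d}\,dt,\qquad \pi_\lambda(t)\propto\omega(t)\,e^{-d[F_\lambda(t)+\varepsilon t^2/2]} .
$$

*Step 3: the length.* The state $q_\lambda$ is the $x$ marginal of

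$$
\pi_\lambda(\tau-\lambda)\prod_i\rho_{\lambda,\tau-\lambda}(x_i),
$$

a density in $(x,\tau)$ whose square root is continuously differentiable in $\lambda$. Given $t=\tau-\lambda$, the contributions of the $x_i$ to its score are independent and centered. Its Fisher information is therefore

$$
\mathcal J=\mathbb E_\pi\big[((\partial_\lambda-\partial_t)\ln\pi)^2\big]+d\,\mathbb E_\pi\big\langle((\partial_\lambda-\partial_t)\ln\rho_{\lambda,t})^2\big\rangle_{\lambda,t}. \tag{22}
$$

The following estimates are uniform in $\lambda$. Since $0\le F_\lambda\le Ct^2$, we have $\pi_\lambda\le C\sqrt d\,\omega\,e^{-\varepsilon dt^2/2}$, and so $\mathbb E_\pi t^4=O(d^{-2})$. The second term of Eq. (22) is thus $d\langle(\xi-\zeta)^2\rangle+o(d)$.

By Eq. (20), $\partial_\lambda F_\lambda=O(t^2)$, so $\mathbb E_\pi(\partial_\lambda\ln\pi)^2=O(1)$. Integration by parts gives

$$
\mathbb E_\pi(\partial_t\ln\pi)^2=-\mathbb E_\pi\partial_t^2\ln\pi=d\,[F_\lambda''(0)+\varepsilon]+o(d).
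$$

Using $\zeta'=h''w$ together with Eqs. (17) and (20), we obtain

$$
\frac{\mathcal J}{d}\longrightarrow\langle\xi^2\rangle-2\langle h''vw\rangle+\langle h''w^2\rangle+\varepsilon=\int_0^1u^2+\langle h''(v-w)^2\rangle+\varepsilon .
$$

By Eq. (18), the squared length is at most $\int_0^1\mathcal J\,d\lambda\le\Lambda^2+2\varepsilon d+o(d)$.

*Step 4: the ends.* For $\lambda=0,1$, connect $\rho_\lambda^{\otimes d}$ to $q_\lambda$ through

$$
\int\pi_\lambda(t)\,\rho_{\lambda,rt}^{\otimes d}\,dt,\qquad 0\le r\le1 .
$$

The integrand is log-concave in $(x,t)$, because $F''(t)+\varepsilon-r^2F''(rt)\ge0$. Its Fisher information in $r$ is at most $Cd\,\mathbb E_\pi t^2=O(1)$. These two pieces add a bounded length.

For several types of coordinates, take the product of these constructions, with one variable $t$ per type. Fisher informations add, so the same estimates hold. Since $\varepsilon$ was arbitrary, the proposition follows. ∎

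## III. Results

### A. The minimal variance

**Theorem 5.** *For the separable convex end states (15), let $d\to\infty$ with $m/\sqrt d\to\infty$ and $\ln m=o(\sqrt d)$. Then*

$$
\sigma_m^2=\sum_{i=1}^d\big\langle(\ln T_i')^2\big\rangle_A+o(d).
$$

*Proof.* Proposition 4 and Eq. (14) give $\sigma_m\le\Lambda+o(\sqrt d)$.

For the converse, fix $\varepsilon>0$ and choose weights with $\|g_i-u_i\|_{L^2}\le\varepsilon$. Only finitely many are needed, so $b$ does not depend on $d$. By Eq. (6),

$$
S_g(p_B)-S_g(p_A)=\sum_i\int_0^1g_iu_i\ge\Lambda^2-\varepsilon\sqrt d\,\Lambda,\qquad \|g\|\le\Lambda+\varepsilon\sqrt d .
$$

Since $\ell=o(\sqrt d)$, Eq. (12) gives $\sigma_m\ge\Lambda-3\varepsilon\sqrt d$ for large $d$. Finally, $\Lambda=O(\sqrt d)$, so the claim follows by squaring. ∎

For $d$ identical oscillators with a fixed minimum, whose frequency changes by a factor $s\ne1$, we find $\Lambda^2=d\ln^2s$. Linear interpolation has length $\sqrt2\,\Lambda$. Equation (11) with $C_V=d/2$ shows that, in the range of Theorem 5, no scheme on those states does better to leading order. The optimal convex intermediates therefore halve the variance.

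The test system of Ref. [7] transforms $x^2/2$ into $(x-x_0)^4$. For $d$ copies of it, $\Lambda$ does not depend on the fixed shift $x_0$, although the overlap of each pair tends to zero as $x_0$ grows. Only changes of width and shape cost variance of order $d$.

Common affine changes of coordinates leave $\sigma_m$ unchanged. The theorem therefore also covers anchored one-dimensional chains with finitely many types of convex bond potentials.

### B. Finite samples and arbitrary estimators

The constant is not an artifact of linearization. Adding one function to all Hamiltonians leaves every energy difference unchanged. The next bound thus applies to every estimator built from sampled configurations and energy differences, biased or not.

**Corollary 6.** *For the end states (15), suppose that $\Lambda^2\ge cd$, $n/d\to\infty$ and $\ln n=o(\sqrt d)$. Prescribe $n$ convex sampling states, with repetitions allowed, and draw one independent point from each. There is a family of perturbations $\theta\phi$, $|\theta|\le\theta_0$, of supremum norm $o(1)$ with the following property. If $\theta\phi$ is added to all Hamiltonians, every function of the sample estimates $\Delta G$ with MSE at least $(1-o(1))\Lambda^2/n$ for some $\theta$.*

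*Proof.* Take $\phi$ from the proof of Theorem 3, with the weights used for Theorem 5. In either end state $p$, Lemma 2 and Eq. (13) give $\|\phi-S_g(p)\|_{L^2(p)}=O(\sqrt d)$. Clipping $\phi$ to the interval between $S_g(p_A)$ and $S_g(p_B)$ preserves this and increases no variance. After subtracting a constant, $\sup|\phi|=O(d)$.

Choose $(nd)^{-1/2}\ll\theta_0\ll d^{-1}$. The perturbations then change all densities by factors $1+o(1)$. Uniformly in $\theta$,

$$
\partial_\theta\Delta G=\langle\phi\rangle_B-\langle\phi\rangle_A=S_g(p_B)-S_g(p_A)+O(\sqrt d),
$$

and the sample has Fisher information $\mathcal J_n\le(1+o(1))\,n(\|g\|+\ell/b)^2$.

The van Trees inequality [21], with a squared-cosine prior, bounds the largest MSE from below by

$$
\frac{(\inf_\theta\partial_\theta\Delta G)^2}{\sup_\theta\mathcal J_n+\pi^2/\theta_0^2}.
$$

Here $\theta_0^{-2}=o(nd)$. Letting $\varepsilon\to0$ sufficiently slowly proves the claim. ∎

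### C. Exponentially many intermediates

With enough states, convex schemes can beat Eq. (1).

**Theorem 7.** *Let $p_A$ and $p_B$ be centered isotropic Gaussians on $\mathbb R^d$ with variances $1$ and $e$. There are absolute constants $c,C$ such that, for all large $d$ and all $m\ge\sqrt d$,*

$$
c\Big(\ln d+\frac{d}{\sqrt d+\ln m}\Big)\le\sigma_m\le C\Big(\ln d+\frac{d}{\sqrt d+\ln m}\Big).
$$

The proof is in Appendix C. In this example $\sigma_m^2$ stays of order $d$ until $\ln m$ reaches $\sqrt d$. It then falls as $(d/\ln m)^2$ and saturates at order $\ln^2d$. No number of convex states recovers the bounded variance of cVI.

## IV. Discussion and Conclusion

For large separable convex systems, and in the stated range of $m$, we have solved the variational problem of Ref. [7] under the constraint that all sampled Hamiltonians be convex. Intermediates that attain the optimum couple the coordinates through shared fluctuating variables, although neither end state contains any interaction.

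Equation (14) also bounds the scheme that uses separate sample sets for the two neighbors. In the setting of Theorem 5, reusing samples therefore brings no gain at leading order once the intermediates are optimized.

Theorem 3(a) extends the obstruction beyond convexity. Suppose that the entropy difference is proportional to $d$ and that $\ln m=o(d)$. Every scheme with bounded $\sigma$ must then sample a state whose heat capacity is at least of order $d^2$. This is the scaling found at first-order phase coexistence.

Several limitations remain. Samples were assumed independent, and convexity is not the same as fast relaxation. Equation (21) is built from the quantiles of the end states, so it provides a benchmark rather than a method for biomolecules. For interacting convex end states, Theorem 3(b) gives lower bounds, but we have not determined the exact constant.

## Appendix A: Proof of Lemma 1

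The integrand of Eq. (9) is a product over the conditional densities. Integrating successively over $x_d,\dots,x_1$ reduces the claim to $d=1$.

Let $\rho_0,\rho_1$ be log-concave, with suprema $M_0,M_1$. Put

$$
s=\sqrt{\rho_0\rho_1},\quad z=\Big|\ln\frac{\rho_1}{\rho_0}\Big|,\quad \delta=\|\rho_1-\rho_0\|_1,\quad D^2=\int(\sqrt{\rho_1}-\sqrt{\rho_0})^2,
$$

and $\Psi=\psi_{\rho_1}-\psi_{\rho_0}$. Then $\int s=1-D^2/2$, $\delta\le2D$, and $\int_{s>0}se^{z/2}\le2$. Constants in this appendix depend only on $\eta$ and $\Gamma$.

We have $\int k(x,y)g'(R(y))\rho(y)\,dy=g(R(x))-\bar g$. Replacing $\ln\rho$ by $\ln(\rho/M)$ in Eq. (5) therefore adds $\bar g\ln M$ to $\psi_\rho$. In particular, a common rescaling of the axis leaves $\Psi$ unchanged.

*Distant pairs, $\delta>\eta/2$.* Put $y_j=\ln(M_j/\rho_j)$. The preceding observation and Eq. (4) give $|\psi_{\rho_j}+\bar g\ln\rho_j|\le C(1+y_j)$. Hence

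$$
|\Psi|\le C(1+z+y_0+y_1).
$$

Equation (4) also gives $\int\rho_je^{y_j/2}\le2\sqrt2$, so $\int se^{(y_0+y_1)/4}\le2\sqrt2$. By Cauchy–Schwarz, $\int se^{b_0|\Psi|}\le C$ for some $b_0>0$. Since $\int s\le1-\eta^2/32$, Hölder's inequality yields

$$
\int se^{b|\Psi|}\le(1-\eta^2/32)^{1-b/b_0}\,C^{b/b_0}\le1
$$

for small $b$.

*Close pairs, $\delta\le\eta/2$.* Rescale so that $M_0=1$, and let $\rho_t=(1-t)\rho_0+t\rho_1$. Let $E$ be the set of points at which $R_t\in[\eta,1-\eta]$ for some $t$. On $E$, both $R_0$ and $R_1$ lie in $[\eta/2,1-\eta/2]$, so $\eta M_j/2\le\rho_j\le M_j$.

Both densities give $E$ a mass between $1/2$ and $1$. Thus $M_0$ and $M_1$ are comparable, and $c\le\rho_t\le C$ on $E$. The factors $g'(R_t)$ and $g''(R_t)$ vanish off $E$, so Eq. (7) implies

$$
|\partial_t\psi_{\rho_t}|\le C\Big(\frac{|\rho_1-\rho_0|}{\rho_t}+\delta\Big). \tag{A1}
$$

Integrating over $t$ gives, wherever $s>0$,

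$$
|\Psi|\le C(z+\delta). \tag{A2}
$$

By Eq. (8),

$$
\int s\Psi=\int_0^1\!\!\int(s-\rho_t)\,\partial_t\psi_{\rho_t}\,dx\,dt .
$$

We have $|s-\rho_t|\le|\rho_1-\rho_0|$. Also $\int_0^1(s/\rho_t)\,dt\le1$, since the geometric mean does not exceed the logarithmic mean. Together these give $\int_0^1|s-\rho_t|\,\rho_t^{-1}dt\le\min(z,2)$. By Eq. (A1),

$$
\Big|\int s\Psi\Big|\le C\int|\rho_1-\rho_0|\min(z,2)+C\delta^2\le CD^2 .
$$

The last step uses $(\sqrt{\rho_1}-\sqrt{\rho_0})^2=|\rho_1-\rho_0|\tanh(z/4)$.

Where $s>0$, the same square equals $4s\sinh^2(z/4)\ge csz^2e^{z/4}$. With Eq. (A2), this gives $\int s\Psi^2e^{b|\Psi|}\le CD^2$ for small $b$. Taylor's formula now yields

$$
\int se^{b\Psi}\le1-\tfrac12D^2+CbD^2\le1
$$

for small $b$. ∎

## Appendix B: Reduction to regular pairs

For finite convex Lipschitz potentials $h_0,h_1$ with normalized densities $\rho_0,\rho_1$, linear interpolation stays convex. Its squared length is at most

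$$
\int_0^1\operatorname{Var}_\lambda(h_1-h_0)\,d\lambda=\int(h_1-h_0)(\rho_0-\rho_1). \tag{B1}
$$

Let $\rho=e^{-h}$ be log-concave, with $h$ lower semicontinuous and $\sup\rho=M$. The convex $\beta$-Lipschitz functions

$$
h^{(\beta)}(x)=\inf_z\,[h(z)+\beta|x-z|]
$$

increase to $h$ as $\beta\to\infty$. Each equals $h$ on an interval, and has slope $\pm\beta$ beyond any finite endpoint $x_\pm$ of that interval.

Inside the interval, $h^{(2\beta)}=h^{(\beta)}$. Outside it, $0\le h^{(2\beta)}-h^{(\beta)}\le\beta|x-x_\pm|$, and the normalized density of $h^{(\beta)}$ is at most $Me^{-\beta|x-x_\pm|}$. For this pair, Eq. (B1) is therefore at most $2M/\beta$. Concatenating over $\beta,2\beta,4\beta,\dots$ connects $h^{(\beta)}$ to $h$ by a convex path of length $O(\beta^{-1/2})$.

We may thus take both end potentials to be $\beta$-Lipschitz. Replace each derivative by $\pm\beta$ for $\pm x>N$, mollify on the scale $1/N$, and integrate. The resulting pairs are regular. Their potentials converge pointwise, are $\beta$-Lipschitz, and are uniformly bounded below by $c|x|-C$. Equation (B1) tends to zero by dominated convergence.

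Every pair can therefore be moved to a regular pair along convex paths of arbitrarily small length. Moving at most $d$ identical coordinates together multiplies the length by at most $\sqrt d$, and there are finitely many types.

Finally, $L^1$ convergence of log-concave densities is locally uniform in the interior of the limiting support. Hence the functions $I$ converge pointwise. Equation (4), with $I(1/2)\le M\le2I(1/2)$, gives dominated convergence of $\ln I$ in $L^2$. The change in $\Lambda/\sqrt d$ can thus be made arbitrarily small as well.

## Appendix C: Proof of Theorem 7

*Lower bound.* The entropy difference is $d/2$, and convex states have heat capacity at most $d$ by Lemma 2. Equation (11) gives $\sigma_m\ge cd/(\sqrt d+\ln m)$ if $\ell\le d/16$. For larger $\ell$ this term is bounded, so it remains to prove $\sigma_m\ge c\ln d$.

Carbery and Wright [22] proved that every nonzero polynomial $P$ of degree at most two satisfies

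$$
q\big(|P|\le\epsilon\|P\|_{L^2(q)}\big)\le C\sqrt\epsilon
$$

for every log-concave $q$, with an absolute constant $C$. Together with Chebyshev's inequality, this gives $\langle\ln^2(|P|/\|P\|_{L^2(q)})\rangle_q\le C$.

Take $P=|x|^2-d$ and $\phi=\ln|P|$. Then $\phi$ has bounded variance in all convex states. The norm of $P$ is $\sqrt{2d}$ in $A$ and at least $(e-1)d$ in $B$. Hence $\langle\phi\rangle_B-\langle\phi\rangle_A\ge\frac12\ln d-C$, and Eq. (3) applies.

*Upper bound.* Let $\gamma_u$ be the centered isotropic Gaussian of variance $e^u$. The path $0\le u\le1$ has length $\sqrt{d/2}$, so Eq. (14) settles the case $\ln m\le\sqrt d$. Assume from now on that $\ln m>\sqrt d$.

For an interval $E$, let $\bar\gamma_E$ be the average of $\gamma_{u'}$ over $u'\in E$. Suppose that $E,E'\subset[u,u+\delta]\subset[0,1]$ both have length at least $\delta/3$. We connect $\bar\gamma_E$ to $\bar\gamma_{E'}$ by a random covering argument, in the spirit of Wyner [23].

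Draw $N=\lceil e^{3\delta d/2}\rceil$ independent standard normal vectors $\theta_l$, and put $t(u')=(e^{u'}-e^u)^{1/2}$. Let $\mu_{l,E}$ be the average of $\gamma_u(\cdot-t(u')\theta_l)$ over $u'\in E$, and let $\mu_E=N^{-1}\sum_l\mu_{l,E}$. Each $\mu_{l,E}$ has expectation $\bar\gamma_E$. Gaussian integration gives

$$
\mathbb E\int\frac{\gamma_u(x-t(u')\theta_l)^2}{\gamma_{u'}(x)}\,dx=e^{(u'-u)d},\qquad \gamma_{u'}\le e^{\delta d/2}\gamma_{u+\delta}.
$$

By Jensen's inequality and independence, $\mathbb E\int(\mu_E-\bar\gamma_E)^2/\gamma_{u+\delta}\le1$. Fix vectors for which these integrals for $E$ and $E'$ sum to at most $2$. With sampling state $\gamma_{u+\delta}$, the steps $\bar\gamma_E\to\mu_E$ and $\mu_{E'}\to\bar\gamma_{E'}$ together contribute at most $2$ to $\sigma$.

Between these steps, replace $\mu_{l,E}$ by $\mu_{l,E'}$ for one $l$ at a time. For step $l$, sample the average $q_l$ of $\gamma_u(\cdot-t\theta_l)$ over $t\in[0,t(u+\delta)]$. This state is convex by Prékopa's theorem. Changing variables from $u'$ to $t$ shows that

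$$
\mu_{l,E},\ \mu_{l,E'}\le\frac{6(e^\delta-1)}{\delta}\,q_l\le12\,q_l .
$$

Each replacement therefore contributes at most $\sqrt{24}/N$. The whole move uses $N+2$ sampling states and contributes at most $7$.

Now put $\delta_0=\min\{1/2,\ln m/(6d)\}$. Partition $[0,1]$ into intervals of length at most $\delta_0$, refined dyadically toward both ends until the outermost ones have length at most $1/d$. This needs $O(\ln d+1/\delta_0)$ intervals, with neighboring lengths within a factor of two.

Apply the move to each neighboring pair. Then $N\le\lceil\sqrt m\rceil$, so the total number of states is $O(d\sqrt m)\le m$ for large $d$. For an outermost interval $E$, both $\bar\gamma_E$ and the adjacent end state are at most $\sqrt e\,\gamma_{\sup E}$, so one further step at each end contributes $O(1)$. Altogether, $\sigma_m\le C(\ln d+d/\ln m)$, which is the claimed bound because $\ln m>\sqrt d$. ∎
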